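# Optimal Derivations of Identifiable Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many inference steps are needed to identify a causal effect in the presence of unmeasured variables. In a diagram with $n$ observed variables, every identifiable effect has a do-calculus derivation with $O(n^2)$ steps, which can be found in polynomial time. This is best possible: some sparse diagrams require $\Omega(n^2)$ rule applications for a single action and a single outcome, even when probabilistic manipulation is free. On every input, the number of parallel stages in our derivation is within one of the minimum. Approximating the minimum length within a factor $n^{1-\varepsilon}$ is NP-hard.

## 1 Introduction

Suppose an analyst hands us a formula that is said to predict, from the logs of a factory, what would happen if a certain valve were reset. Some of the conditions to which the operators responded were never logged. Before acting on the formula, we ask for its justification. The customary answer is a derivation in the do-calculus [Pearl, 1995], that is, a list of steps, each licensed by a separation statement that we can check against the causal diagram. We would like to know how long this list has to be, and how to produce a short one.

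[Galles and Pearl, 1995] gave a polynomial-time search for such a derivation when the action is a single variable. Their main theorem lists four graphical conditions, which were later found not to be necessary [Tian and Pearl, 2003]. A recursion on confounded components [Tian and Pearl, 2002, 2003] replaced them. That recursion, and with it the calculus, was proved complete in [Shpitser and Pearl, 2006] and [Huang and Valtorta, 2006]; see also [Kivva *et al.*, 2026].

These results settle when a derivation exists. Less is known about its size. [Tikka, 2026] turns the complete algorithms into explicit derivations, with a bound of $O(n^3)$ steps, and uses them as certificates. [Yvernes *et al.*, 2026] show that two single probability terms that are equivalent under the rules are at most four applications apart. Identification, however, alternates the rules with sums, products and ratios, and we know of no earlier superlinear lower bound for it.

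We show that the true order is $n^2$. More precisely, it is $kn$, where $k$ is the number of confounded components into which the query splits. The upper bound comes from an economy within the known recursion. It treats consecutive factors as one block, a cancellation also noted in [Lodato *et al.*, 2026]. A count of the same order, without our guarantee on the number of stages, can be extracted from the fixing operation of [Richardson *et al.*, 2023].

The main contribution is the proof that no method does better. Galles and Pearl asked whether a diagram might license exchanges of hatted and unhatted variables that the three rules do not reach. Our lower bounds allow every such exchange as a single step.

## 2 Notation and Technical Background

### 2.1 Diagrams, theories, and identifiability

A *diagram* $G$ consists of a set $V$ of $n$ observed variables, arrows ($\to$) that form no directed cycle, and arcs ($\leftrightarrow$) that stand for hidden common causes. We write $G[S]$ for the subgraph induced on $S$. Its *components* are its connected components under arcs alone. Every node counts as its own ancestor.

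**Definition 1** *(theory) A theory with diagram $G$ has mutually independent hidden variables, one for each node and one for each arc. Each $v\in V$ has a finite domain. It is given by a function $f_v$ of its parents, its own hidden variable, and the hidden variables of the arcs at $v$. Functions may ignore arguments. We require $P(V)>0$.*

The action $do(T=t)$ replaces the functions of the variables in $T$ by constants. The resulting distribution of $V\setminus T$ is again positive, because hidden values that produce $V=v$ still do so when $T$ is held at its value in $v$. A theory is *binary* if all its observed variables are.

Throughout, $X$ and $Y$ are disjoint nonempty subsets of $V$. The effect $P(y|\hat x)$ is *identifiable* if any two theories with the same $P(V)$ agree on it.

**Definition 2** *(the parameters $k$ and $d$) Let $D$ be the set of ancestors of $Y$ in $G[V\setminus X]$, and let $k$ be the number of components of $G[D]$. For each such component $C$, put $S_0=V$ and*

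$$A_t=\text{the ancestors of }C\text{ in }G[S_t],\qquad S_{t+1}=\text{the component of }G[A_t]\text{ containing }C.$$

*Let $d_C$ be the least $t$ with $S_t\cap X=\emptyset$, or $\infty$ if there is none. Let $d=\max_C d_C$.*

The sets $S_t$ decrease strictly until they become constant. If $d_C=\infty$, their limit $S$ meets $X$, is connected by arcs, and consists of ancestors of $C$ in $G[S]$. Such a pair $(S,C)$ carries a *hedge*, so the following result applies.

**Theorem 1** [Shpitser and Pearl, 2006; Huang and Valtorta, 2006] *If $d=\infty$, then $P(y|\hat x)$ is not identifiable.*

### 2.2 Action calculus and derivations

For disjoint $B,T,W\subseteq V$ with $B\ne\emptyset$, the *term* $P_T(B|W)$ is the table of values $P(b|\hat t,w)$. We call $T$ its *regime*. As in the completeness results above, terms mention observed variables only.

In $G_{\overline T}$, the arrows and arcs pointing into $T$ are deleted. In $G_{\underline Z}$, the arrows leaving $Z$ are deleted.

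**Theorem 2** [Pearl, 1995] *Each equation below holds in every theory with diagram $G$, provided that $T\cup W$ $d$-separates $B$ from $Z$ in the graph shown.*

- **Rule 1:** $P_T(B|Z,W)=P_T(B|W)$, *in* $G_{\overline T}$.
- **Rule 2:** $P_{T\cup Z}(B|W)=P_T(B|Z,W)$, *in* $G_{\overline T\underline Z}$.
- **Rule 3:** $P_{T\cup Z}(B|W)=P_T(B|W)$, *in* $G_{\overline T\,\overline{Z(W)}}$, *where $Z(W)$ consists of the members of $Z$ that are not ancestors of $W$ in $G_{\overline T}$.*

**Definition 3** *(exchange) An exchange is an equation between two terms that holds, for all values of the variables, in every theory with diagram $G$.*

Every instance of a rule is an exchange. Between exchanges we allow any reasoning that makes no use of the diagram.

To make this precise, let a *system* be an arbitrary assignment of a positive distribution on $V\setminus T$ to each $T\subseteq V$ and each value $t$. Terms are evaluated in a system by summing and conditioning, and every theory induces a system. A term is *determined* by a collection of terms if any two systems that agree on the collection agree on it.

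**Definition 4** *(derivation) A derivation of $P(y|\hat x)$ is a list of exchanges such that*

(i) *each left side is determined by $P(V)$ and the earlier right sides, and*

(ii) *$P_X(Y)$ is determined by $P(V)$ and all the right sides.*

*Its length is the number of exchanges. Its depth is the least number of stages into which they can be divided so that each left side is determined by $P(V)$ and the right sides of earlier stages.*

A term, once obtained, may be reused at no cost. Our lower bounds on length apply to a still more liberal notion.

**Definition 5** *(sufficient set) A set $E$ of exchanges is sufficient if any two systems that satisfy $E$ and agree on $P(V)$ also agree on $P_X(Y)$.*

The exchanges of a derivation form a sufficient set. So do the rule instances in any sequence of transformations that reduces $P(y|\hat x)$ to a hat-free expression, since the laws of probability and arithmetic hold in every system.

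## 3 A Graphical Criterion with Optimal Derivations

**Theorem 3** *The effect $P(y|\hat x)$ is identifiable if and only if $d<\infty$, and if and only if it has a derivation of length at most $4kn$. Moreover:*

1. *If $d<\infty$, one can find in polynomial time a derivation with at most $4kn$ instances of Rules 2 and 3, joined by $O(kn)$ marginalizations, conditionings and products.*

2. *Merging chains of at most four of these instances into single exchanges gives a derivation of depth at most $d+1$. Every derivation of $P(y|\hat x)$ has depth at least $d$.*

3. *There is a constant $k_0$ with the following property. For all $n\ge k\ge k_0$, some diagram with at most $n$ variables and $O(n)$ edges has an identifiable effect for which every sufficient set contains at least $kn/1152$ exchanges. In this diagram $X$ and $Y$ are singletons, and $G[D]$ has at most $k$ components.*

The equivalences follow from Part 1 and Theorem 1, because an effect that has a derivation is identifiable. We first construct the derivation, and then bound the depth from below. Part 3 is proved in Section 4, and the running time is given in Section 5.

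**Proof of Theorem 3: the construction**

Fix a topological order of $V$. Write $A^{<v}$ for the members of a set $A$ that precede $v$.

**Lemma 1** *Let $A\subseteq S$ be closed under taking parents in $G[S]$, and let $C'$ be a component of $G[A]$. Let $B\subseteq C'$ be a nonempty block of consecutive members of $A$, and let $W$ consist of the members of $A$ that precede $B$. Then*

$$P_{V\setminus S}(B|W)=P_{V\setminus C'}(B|W\cap C') \tag{1}$$

*follows from at most two rule instances.*

**Proof.** Put $T_0=V\setminus S$ and $Z_1=S\setminus(C'\cup W)$. The set $B\cup W\cup T_0$ is closed under parents in $G_{\overline{T_0}}$ and misses $Z_1$. Hence no member of $Z_1$ has a descendant in it, and $Z_1(W)=Z_1$.

In $G_{\overline{T_0}\,\overline{Z_1}}$, a path from $Z_1$ to $B$ starts with an outgoing arrow. It cannot be directed, and its first collider has no descendant in $W\cup T_0$. It is therefore blocked, and Rule 3 gives

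$$P_{T_0}(B|W)=P_T(B|W),\qquad T=V\setminus(C'\cup W).$$

Now put $Z_2=W\setminus C'$, and take a path from $Z_2$ to $B$ in $G_{\overline T\underline{Z_2}}$. Let $z$ be its last node in $Z_2$, and let $u$ be the next node. If $z\leftrightarrow u$, then $u\notin T\cup Z_2$, so $u\in C'$. This would put $z$ in $C'$, which is false.

Hence $u\to z$, and so $u\in T_0\cup(W\cap C')$. Thus $u$ is a conditioned non-collider and blocks the path. Rule 2 moves $Z_2$ into the regime, which becomes $V\setminus C'$. □

We treat all the components $C$ of $G[D]$ in parallel.

- **Stages $1,\dots,d_C$.** Let $t<d_C$, and suppose that $P_{V\setminus S_t}(S_t)$ has been obtained. For $t=0$ this term is $P(V)$. Split $S_{t+1}$ into maximal blocks of consecutive members of $A_t$. Since $S_{t+1}\neq S_t$, the number of blocks is at most
$$|A_t\setminus S_{t+1}|+1\le 2|S_t\setminus S_{t+1}|.$$
Apply Lemma 1 to each block, with $(S,A,C')=(S_t,A_t,S_{t+1})$. Each left side of (1) comes from $P_{V\setminus S_t}(S_t)$ by one marginalization and one conditioning. By the chain rule, the product of the right sides is $P_{V\setminus S_{t+1}}(S_{t+1})$. This stage uses at most $4|S_t\setminus S_{t+1}|$ rule instances.

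- **Stage $d_C+1$.** Let $t=d_C$. The members of $A_t$ reach $C$ by directed paths that avoid $X$, so $A_t\subseteq D$. Therefore $C$ is a component of $G[A_t]$. Also, $D$ is closed under parents in $G[V\setminus X]$. For each $v\in C$, two uses of Lemma 1 give
$$P_{V\setminus S_t}(v|A_t^{<v})=P_{V\setminus C}(v|C^{<v})=P_X(v|D^{<v}). \tag{2}$$
This stage uses at most $4|C|\le4|S_t|$ rule instances.

The counts telescope to at most $4n$ for each component. Finally,

$$P_X(Y)=\sum_{D\setminus Y}\ \prod_{v\in D}P_X(v|D^{<v}).$$

Each use of (1) or (2) needs a bounded number of probability operations, and there are at most $2n$ uses for each component. If each use counts as one exchange, the depth is at most $d+1$. This proves the upper bounds in Parts 1 and 2.

**Proof of Theorem 3: the lower bound on depth**

Say that a term $\tau$ *depends on* $v$ if two binary theories that differ only in $f_v$ give $\tau$ different values. Let $R(\tau)$ be the set of such $v$.

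Clearly $R(\tau)$ misses the regime of $\tau$. The two sides of an exchange $e$ depend on the same variables, so we may write $R(e)$. It follows that

$$R(e)\text{ misses the regimes of both sides of }e. \tag{3}$$

We use two lemmas. The first is proved in the Appendix.

**Lemma 2** *Let $\tau$ have regime $T$. Suppose that $v\in R(\tau)$, that $z\leftrightarrow v$, and that $z$ is an ancestor in $G[V\setminus T]$ of some member of $R(\tau)$. Then $z\in R(\tau)$.*

**Lemma 3** *For each component $C$ of $G[D]$ there are binary theories $M_0,M_1$ that differ on $P_X(Y)$, such that $C\subseteq R(\tau)$ for every term $\tau$ on which they differ.*

**Proof.** We use parity theories, in the manner of [Shpitser and Pearl, 2006]. For each member of $D\setminus Y$, select one arrow to a child in $D$. Give each arc $e$ of $G[C]$ a fair bit $U_e$. Give each $v\in V$ a bit $U_v$ that equals 1 with probability $1/3$. Define $M_0$ by

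$$v=U_v+\sum_{\text{arcs }e\text{ of }G[C]\text{ at }v}U_e+\sum_{u\to v\text{ selected}}u \pmod 2 .$$

For fixed arc bits, the map from $(U_v)_{v\in V}$ to the observed values is a bijection. So $M_0$ is positive.

For $v\in C$, let $M^v$ be obtained from $M_0$ by adding 1 to $f_v$. If an arc $e$ joins $v,v'\in C$, then replacing $U_e$ by $U_e+1$ turns $M^v$ into $M^{v'}$ and preserves the hidden distribution. As $C$ is connected by arcs, all the $M^v$ induce the same system. Let $M_1$ be any one of them. A term on which $M_0$ and $M_1$ differ then depends on every $v\in C$.

Adding the equations of the variables in $D$ shows that, in $M_0$ under $do(X=x)$,

$$\sum_{v\in Y}v=\sum_{v\in D}U_v\pmod 2.$$

This bit is not fair, and $M_1$ complements it. So the two theories differ on $P_X(Y)$. □

Fix $C$, $M_0$ and $M_1$. Call a term *$t$-good* if $M_0$ and $M_1$ agree on it, or if its regime misses $S_t$. Then $P(V)$ is 0-good, and a $t$-good term is $(t+1)$-good. We make two observations.

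- *A term determined by $t$-good terms is $t$-good.* Consider the system that follows $M_0$ on the regimes that miss $S_t$, and $M_1$ on all others. The $t$-good terms are exactly those on which this system agrees with $M_0$.

- *If $\sigma=\tau$ is an exchange and $\sigma$ is $t$-good, then $\tau$ is $(t+1)$-good.* We may assume that $M_0$ and $M_1$ differ on $\sigma$. Then $C\subseteq R(\sigma)$, and the regime $T$ of $\sigma$ misses $S_t$. The set $S_{t+1}$ contains $C$, is connected by arcs, and consists of ancestors of $C$ in $G[V\setminus T]$. Repeated use of Lemma 2 gives $S_{t+1}\subseteq R(\sigma)$. By (3), the regime of $\tau$ misses $S_{t+1}$.

Hence, if a derivation has depth $\delta$, then $P_X(Y)$ is $\delta$-good. Since $M_0$ and $M_1$ differ on this term, $X$ misses $S_\delta$. Thus $\delta\ge d_C$ for every $C$, which completes Part 2. □

**Remark.** Part 2 gives the number of rounds in the recursion a meaning that is independent of any algorithm. For example, the front-door diagram $X\to Z\to Y$, $X\leftrightarrow Y$ has $d=2$. No collection of exchanges that each have one hat-free side can therefore identify its effect.

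## 4 Limits on Efficiency

Depth alone cannot give more than a linear lower bound. We show that each component needs a chain of regimes leading from $\emptyset$ to $X$. A single exchange may serve many components, so the main task is to build a diagram in which the chains cannot be shared.

**Lemma 4** *Let $E$ be sufficient, and let $C$ be a component of $G[D]$. There are distinct sets $\emptyset=T_0,T_1,\dots,T_s=X$ such that each pair $T_i,T_{i+1}$ are the regimes of an exchange $e_i\in E$ with $C\subseteq R(e_i)$.*

In suitable diagrams such a chain must play a pebble game on a circuit. The regimes then resemble the states of a certain-knowledge switching network [Potechin, 2010]. Our count is in the spirit of sustained-space bounds for parallel pebbling [Alwen *et al.*, 2018].

A *circuit* on $r$ bits has $2r$ *literals* $(j,b)$, where $1\le j\le r$ and $b\in\{0,1\}$, and an ordered list of *gates*. Each gate has a nonempty list of *clauses*, and each clause is a set of literals and earlier gates. Under an input $a\in\{0,1\}^r$, the literal $(j,b)$ is true if $a_j=b$. A gate is true if all the members of one of its clauses are true. We consider only circuits whose last gate $g^*$ is true under every input.

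A *pebbling for $a$* is a sequence $Q_0,\dots,Q_\lambda$ of sets of gates such that:

- **(P1)** $Q_0=\emptyset$ and $g^*\in Q_\lambda$.
- **(P2)** If $g\in Q_{i+1}\setminus Q_i$, then some clause of $g$ consists of true literals and members of $Q_i$.

The gates in $Q_i$ are said to be *pebbled at time $i$*. By induction, only true gates are ever pebbled.

The *diagram of a circuit* has the following nodes: $X$, $H$ and $Y$; a node $w_u$ for each literal or gate $u$; a node $z_c$ for each clause $c$ of each gate; and a node $y_s$ for each nonempty binary string $s$ of length at most $r$. Its edges are as follows.

1. There are arrows $H\to X$, and $X\to y_a\to Y$ for each $a\in\{0,1\}^r$.
2. For each gate $g$, with clauses $c_1,\dots,c_h$, there is a path $w_g\to z_{c_1}\to\dots\to z_{c_h}\to X$. Let $\pi_g$ be its set of nodes other than $X$.
3. If $s$ has length $j$ and last bit $b$, there is an arrow $w_{(j,1-b)}\to y_s$. If $j>1$ there is also an arrow $y_{s'}\to y_s$, where $s'$ is $s$ without its last bit.
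4. There are arcs $H\leftrightarrow w_u$ and $H\leftrightarrow y_s$ for all $u$ and $s$, arcs $z_c\leftrightarrow w_u$ for $u\in c$, and an arc $X\leftrightarrow w_{g^*}$.

By item 3, the node of a literal is an ancestor of $y_a$ exactly when the literal is false under $a$. For a regime $T$, put $Q(T)=\{g:\pi_g\cap T\ne\emptyset\}$.

**Theorem 4** *In the diagram of a circuit, $P(y|\hat x)$ is identifiable, and $G[D]$ has $2^{r+1}+2r-1$ components. Let $E$ be sufficient. For every input $a$ there are distinct regimes $\emptyset=T_0,\dots,T_\lambda$, with consecutive ones joined by exchanges in $E$, such that $Q(T_0),\dots,Q(T_\lambda)$ is a pebbling for $a$.*

**Theorem 5** *Let $r=3p$, $q=2^p$ and $K=2^r$, where $p\ge1$, and let $N$ be a positive multiple of $2r$. There is a circuit on $r$ bits whose diagram has $3N+2K+O(r^2q^2)$ nodes and $O(N+K+r^2q^2)$ edges, and for which every sufficient set has at least $KN/2$ members.*

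**Proof of Lemma 4**

Join two regimes if they are those of an exchange $e\in E$ with $C\subseteq R(e)$. Suppose that $X$ cannot be reached from $\emptyset$. Take $M_0,M_1$ from Lemma 3. Consider the system that follows $M_0$ on the regimes reachable from $\emptyset$, and $M_1$ on the rest.

This system satisfies every $e\in E$. If $C\subseteq R(e)$, both sides of $e$ are evaluated in the same theory. Otherwise $M_0$ and $M_1$ agree on both sides.

The system agrees with $M_0$ on $P(V)$ and differs from $M_0$ on $P_X(Y)$. Since $M_0$ also satisfies $E$, this contradicts sufficiency. So $X$ is reachable, and a shortest path gives the required sequence. □

**Proof of Theorem 4**

The set $D$ consists of $Y$, the nodes $y_s$, and the nodes of the literals. No arc joins two of these, which gives the number of components.

*Identifiability.* Suppose that $d_C=\infty$, and let $S\ni X$ be the limit of the sets $S_t$. The single member of $C$ is then a descendant of $X$ and has an arc. So $C=\{y_a\}$ for some input $a$.

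We claim that $w_u\notin S$ whenever $u$ is true under $a$. For a literal this holds because $w_u$ is not an ancestor of $y_a$. For a true gate $g$, take a clause $c$ whose members are all true. By induction, $z_c$ has no arc to $S$, so $z_c\notin S$. Every directed path from $w_g$ to $y_a$ passes through $z_c$, so $w_g\notin S$.

In particular $w_{g^*}\notin S$. Then $X$ has no arc in $G[S]$, a contradiction. Hence $d<\infty$, and the effect is identifiable by Section 3.

*The pebbling.* Apply Lemma 4 with $C=\{y_a\}$, and let $T_{\lambda+1}$ be the first regime that contains $X$. For $0\le i\le\lambda$ write $R_i=R(e_i)$. This set contains $y_a$, and by (3) it misses $T_i$ and $T_{i+1}$.

Let $L$ consist of $H$, the nodes $y_s$ with $s$ a prefix of $a$, and the nodes of the false literals. Suppose that $i\le\lambda$ and that $T_i$ misses $L$, as $T_0$ does. Since $X\notin T_i$, every member of $L$ is an ancestor of $y_a$ in $G[V\setminus T_i]$. Also, $L$ is connected by arcs through $H$. Lemma 2 gives $L\subseteq R_i$, so $T_{i+1}$ misses $L$. By induction, $L\subseteq R_i$ for all $i\le\lambda$.

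Next let $g\notin Q(T_i)$. All the nodes of $\pi_g$ are then ancestors of $y_a$ in $G[V\setminus T_i]$, and the arc to $H$ gives $w_g\in R_i$. Thus $w_u\in R_i$ whenever $u$ is a false literal or a gate outside $Q(T_i)$.

If every clause $c$ of $g$ contains such a $u$, then Lemma 2 also puts each of these nodes $z_c$ in $R_i$. In that case $\pi_g\subseteq R_i$, so $g\notin Q(T_{i+1})$. This is (P2).

Finally, suppose that $g^*\notin Q(T_\lambda)$. Then $w_{g^*}\in R_\lambda$, and Lemma 2 gives $X\in R_\lambda$. This contradicts $X\in T_{\lambda+1}$, and (P1) follows. □

**Proof of Theorem 5**

The circuit is a long chain that consults the $r$ input bits in rotation, each through a module that is costly to evaluate. A regime that keeps pebbles in all $r$ modules reveals the input, and so cannot be shared. A regime that empties a module forces the module to be evaluated again.

*The circuit.* Put $\ell=rq$. For each literal $u$ build a *module* with the following gates.

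- For each $\alpha\in\{0,1\}^p$ there is a *left track* of $\ell$ gates, each with one clause. The clause of the first gate consists of $u$ and the literals saying that bits $1,\dots,p$ spell $\alpha$. The clause of each later gate consists of its predecessor.
- For each $\beta\in\{0,1\}^p$ there is a *right track*, defined in the same way from bits $p+1,\dots,2p$.
- A *top gate* $o_u$ has $q^2$ clauses, one for each pair consisting of the last gate of a left track and the last gate of a right track.

No gate in the module is true unless $u$ is, and $o_u$ is true exactly when $u$ is.

Now add gates $g_0,\dots,g_N=g^*$. The gate $g_0$ has one clause, which is empty. For $t\ge1$, the gate $g_t$ has the two clauses

$$\{g_{t-1},o_{(j,0)}\},\qquad\{g_{t-1},o_{(j,1)}\},\qquad\text{where } j\equiv t\pmod r .$$

Thus $g^*$ is true under every input. The chain contributes $3N+2$ nodes to the diagram, the strings $2K-2$, and everything else $O(r^2q^2)$. The edge counts are of the same orders.

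*Weights.* Let $E$ be sufficient, and fix for each input a sequence of regimes as in Theorem 4. Let $\mathcal T$ be the set of nonempty regimes that occur in these sequences. The exchanges of $E$ connect $\mathcal T\cup\{\emptyset\}$, so $|E|\ge|\mathcal T|$.

Give $T\in\mathcal T$ the weight $1/\nu$, where $\nu$ is the number of inputs whose sequence contains $T$. Then $|\mathcal T|$ is the sum of the total weights of the $K$ sequences. It suffices to show that each sequence has total weight at least $N/2$.

Fix an input $a$, and call the modules of its $r$ true literals *active*. Every input whose sequence contains $T$ makes all the gates of $Q(T)$ true. This gives two bounds for a regime $T$ in the sequence of $a$.

- **(W1)** If $Q(T)$ meets every active module, then it fixes all $r$ bits, and $T$ has weight 1.
- **(W2)** If $Q(T)$ meets a left track and a right track, then it fixes $2p$ bits, and $T$ has weight at least $1/q$.

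Let $i_t$ be the first time at which $g_t$ is pebbled. By (P1) and (P2), these times exist and $1\le i_0<i_1<\dots<i_N$. Moreover, for $t\ge1$, the top gate of the active module for bit $j\equiv t \pmod r$ is pebbled at time $i_t-1$.

Let $t<N$ be a nonnegative multiple of $2r$. We claim that the times in $I=[i_t,i_{t+2r})$ have total weight at least $r$. Consider the first $r$ times in $I$, all of which precede $i_{t+r}$.

**Case 1:** At each of these times, every active module holds a pebble. The claim follows from (W1).

**Case 2:** At one of these times, say $i^-$, the active module for some bit $j$ is empty. Choose $t'\equiv j\pmod r$ with $t+r<t'\le t+2r$. The top gate of this module is pebbled at time $i_{t'}-1$, which lies in $I$ and exceeds $i^-$. Let $i^+$ be the first time after $i^-$ at which this top gate is pebbled. Then $i^+\in I$.

By (P2), the last gates of a left track and a right track of the module are pebbled at time $i^+-1$. Again by (P2), if a track has a pebble at some position beyond the first, then one step earlier it has a pebble at that position or at the preceding one.

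It follows by induction on $h=1,\dots,\ell$ that $i^+-h>i^-$, and that at time $i^+-h$ both tracks have a pebble at position $\ell-h+1$ or later. The strict inequality persists because the module is empty at time $i^-$. So (W2) applies at $\ell$ times in $I$, and these have total weight at least $\ell/q=r$.

This proves the claim. There are $N/(2r)$ disjoint intervals $I$, so the sequence has total weight at least $N/2$. □

**Proof of Theorem 3, Part 3**

Let $K$ be the largest power of 8 not exceeding $k/6$, and let $N$ be the largest multiple of $2r$ not exceeding $n/6$. If $k_0$ is large enough, then $K>k/48$ and $N\ge n/12$.

Since $r^2q^2=o(K)$, the diagram of Theorem 5 then has at most $3N+3K\le n$ nodes and $O(n)$ edges. By Theorem 4, the effect is identifiable and $G[D]$ has at most $3K\le k$ components. Every sufficient set has at least $KN/2\ge kn/1152$ members. □

## 5 Complexity Analysis

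Let $G$ have $m$ edges. The derivation of Section 3 is produced as follows.

1. Compute a topological order, the set $D$ and its components, in time $O(n+m)$.
2. For each component, compute the sets $A_t$ and $S_t$. There are at most $n$ rounds, each taking time $O(n+m)$. Report failure if the sets become constant while still meeting $X$.
3. Write out the $O(kn)$ steps, each in time $O(n)$.

The total time is $O(kn(n+m))$. The probability operations among the steps form a closed-form expression for $P(y|\hat x)$, with repeated subexpressions shared.

The length of this derivation is optimal in the worst case, and its depth is nearly optimal on every input. One cannot expect the length to be nearly optimal on every input as well.

**Theorem 6** *Fix $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every identifiable effect, a derivation by Rules 1–3 whose length is within a factor $n^{1-\varepsilon}$ of the minimum. This holds even when $X$ and $Y$ are singletons.*

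**Proof of Theorem 6**

Let $\Gamma$ be an undirected graph on $\{1,\dots,h\}$ with chromatic number $\chi$. Form a diagram on $n=3h+3$ nodes, named $X,H,Y$ and $A_i,A'_i,Y_i$.

- The arrows are $H\to X$ and, for each $i$, $X\to Y_i$, $A_i\to Y_i$, $A'_i\to Y_i$ and $Y_i\to Y$.
- The arcs are $X\leftrightarrow A_i$, $H\leftrightarrow A'_i$ and $H\leftrightarrow Y_i$ for each $i$, and $A_i\leftrightarrow A'_j$ for each ordered pair $(i,j)$ adjacent in $\Gamma$.

*There is a derivation of length at most $3\chi+2$.* For a set $I$ of vertices, write $Y_I=\{Y_i:i\in I\}$ and $W_I=\{A_i,A'_i:i\in I\}$. Let $Y_*$ and $W_*$ be these sets when $I$ contains all vertices.

Take the classes $I$ of an optimal coloring in turn, and let $J$ be the union of the earlier classes. We use three instances for each class.

- $P(H|W_I)=P_X(H|W_I)$, by Rule 3, since $X$ is not an ancestor of these variables.
- $P(Y_I|X,H,W_I)=P_X(Y_I|H,W_I)$, by Rule 2. An active path must stay within $\{X,H\}\cup W_I\cup Y_I$, since this set is closed under parents. A path that starts $X\leftarrow H$ is blocked. One that starts $X\leftrightarrow A_i$ must continue by an arc to some $A'_j$ with $i,j\in I$, and there is no such arc.
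- $P_X(Y_I|W_I)=P_X(Y_I|Y_J,W_*)$, by Rule 1. In $G_{\overline X}$, each neighbor of $Y_i$, for $i\in I$, is a conditioned parent or one of the childless unconditioned nodes $H$ and $Y$.

The left side of the third instance comes from the first two by multiplying and summing over $H$. We add $P(W_*)=P_X(W_*)$, by Rule 3, and $P(Y|X,Y_*)=P_X(Y|Y_*)$, by Rule 2. The chain rule now gives $P_X(W_*,Y_*,Y)$, and hence $P_X(Y)$.

*Every sufficient set $E$ has at least $\chi/2$ members.* Apply Lemma 4 to the component $\{Y_i\}$. Let $e$ be the first exchange in the chain that leads to a regime meeting $\{X,A_i\}$, and let $T$ be the regime before it.

Whenever a regime in the chain misses $X$, $H$ and $A'_i$, Lemma 2 applies along $Y_i\leftrightarrow H\leftrightarrow A'_i$. By (3), the next regime then misses $H$ and $A'_i$. Hence $T$ misses $\{X,H,A_i,A'_i\}$. Give vertex $i$ the color $(e,T)$. This uses at most $2|E|$ colors.

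Suppose that adjacent vertices $i$ and $j$ receive the same color $(e,T)$. Then $Y_i,Y_j\in R(e)$, and every node on the path

$$Y_j\leftrightarrow H\leftrightarrow A'_j\leftrightarrow A_i\leftrightarrow X$$

is an ancestor of $Y_i$ or $Y_j$ in $G[V\setminus T]$. Lemma 2 puts both $A_i$ and $X$ in $R(e)$. By (3), this contradicts the choice of $e$. So the coloring is proper.

The minimum length therefore lies between $\chi/2$ and $5\chi$. If an algorithm as in the statement returns a derivation of length $L$, then

$$\chi\le 2L\le10(3h+3)^{1-\varepsilon}\chi .$$

For large $h$ this approximates $\chi$ within $h^{1-\varepsilon/2}$. But for every $\eta>0$, it is NP-hard to approximate the chromatic number of an $h$-vertex graph within $h^{1-\eta}$ [Zuckerman, 2007]. □

## 6 Conclusions

The polynomial-time search for a proof of identifiability can be made to return a proof with $O(kn)$ steps, and no method can guarantee a smaller order. In the worst case, an analyst must exhibit quadratically many separation statements to derive the effect of one variable on another, although the diagram itself has only linear size. The number of stages required can be read from the diagram to within one.

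We have not determined the best constant in the length bound, or which of $d$ and $d+1$ is the minimum depth of a given query. The lower bounds concern derivations whose terms mention observed variables. They do not apply to arguments that manipulate the hidden variables explicitly.

## 7 Appendix

**Proof of Lemma 2**

We use the soundness of $d$-separation and two further published facts about directed acyclic graphs.

- For almost every choice of conditional probability tables on binary variables, the conditional independencies of the resulting distribution are exactly the $d$-separations of the graph [Meek, 1995]. In particular, some strictly positive choice has this property.
- A set $W$ $d$-separates $F$ from $B$ if and only if it separates them in the moral graph of the ancestors of $F\cup B\cup W$ [Lauritzen *et al.*, 1990]. The moral graph is the undirected graph obtained by making each *family*, a node together with its parents, into a clique.

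Let $\tau=P_T(B|W)$. Let $G'$ be $G[V\setminus T]$ with the hidden variable of each arc drawn as a node. For $v\notin T$, let $G'_v$ be $G'$ with a new root $F_v\to v$. We first check that

$$v\in R(\tau)\iff F_v\text{ is }d\text{-connected to }B\text{ given }W\text{ in }G'_v. \tag{4}$$

This is the test for relevant parameters in [Geiger *et al.*, 1990].

Given two theories that differ only in $f_v$, let a fair coin $F_v$ choose between them. Under $do(T=t)$, the resulting distribution is Markov with respect to $G'_v$, because the hidden variable of an arc to $T$ acts as private noise. If $F_v$ is $d$-separated from $B$ given $W$, the two theories therefore agree on $\tau$.

Conversely, suppose that $F_v$ is $d$-connected to $B$ given $W$. Choose strictly positive binary tables on $G'_v$ under which $B$ depends on $F_v$ given $W$. Realize the table of each observed variable as a function of its parents and of independent uniform noise. Let the variables in $T$ be fair coins that no other function uses. Setting $F_v=0$ and $F_v=1$ gives two binary theories that differ only in $f_v$ and disagree on $\tau$. This proves (4).

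Let $A$ be the set of ancestors of $B\cup W$ in $G'$, and let $\mathcal M$ be the moral graph of $G'[A]$. If $v\notin A$, then $F_v$ is isolated in the moral graph relevant to (4). If $v\in A$, that graph is $\mathcal M$ with $F_v$ joined to the family of $v$. Consequently, $v\in R(\tau)$ if and only if $v\in A$ and some member of its family is joined to $B$ by a path in $\mathcal M$, possibly of length zero, that avoids $W$.

Now take $v$ and $z$ as in the lemma. Since $z$ is an ancestor of a member of $R(\tau)\subseteq A$, we have $z\in A$. The hidden node $U$ of the arc $z\leftrightarrow v$ belongs to the families of both $z$ and $v$, and it is not in $W$. The family of $v$ is a clique, so $U$ is joined to $B$ by a path that avoids $W$. Hence $z\in R(\tau)$. □
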